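# Policy Tree Search With Effective-Resistance Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Levin tree search, in its original form and in its later refinements, is the cost of the single cheapest solution. We replace this cost with a quantity to which all solutions contribute: the *effective resistance* $R$ between the root and the solutions, where a node of probability $\pi(n)$ has resistance $1/\pi(n)$. For $K\ge3$ solutions, we give a randomized algorithm that expands at most $(\ln K+\ln\ln K+4)R$ nodes in expectation. No algorithm can guarantee a factor below $\ln K+\ln\ln K-5$, and deterministic algorithms need a factor $K$. When $K$ is unknown, a nondecreasing factor $\varphi(K)$ is attainable up to a constant if and only if $\sum_k 1/(k\varphi(k))$ converges. A second algorithm handles any number of solutions at a known depth $D$, with the exactly optimal factor $1+\frac12+\dots+\frac1D$. Finally, under the uniform policy, $R/2$ is a lower bound for *every* set of solutions once the actions are randomly relabelled.

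## 1 Introduction

Orseau et al. (2018) gave two ways to search a tree with a policy $\pi$. LevinTS enumerates nodes, and finds a solution after at most $\min_g (d(g)+1)/\pi(g)$ expansions, where $g$ ranges over the solutions and $d$ is the depth. LubyTS samples trajectories, and takes $O(x\log x)$ expansions in expectation, where $x$ is a trajectory length divided by the success probability at that length. Enumeration shares work between paths, but its bound ignores all solutions except one. Sampling benefits from every solution, but pays for a whole trajectory at each attempt.

Both guarantees have since been improved. Orseau et al. (2024) sharpened the first to the *slenderness* cost $\min_g\sum_{n\preceq g}1/\pi(n)$. Further gains are possible with extra inputs, namely heuristics (Orseau and Lelis, 2021) and rerooting weights (Orseau et al., 2024, 2026). These bounds still concern one solution path. Scaman (2023) reduced the logarithmic overhead of restarts, keeping the factor $x$. Platnick et al. (2025) study when enumeration or sampling is the faster of the two.

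In this paper we read the slenderness cost as a sum of resistances in series, and show that several solutions can be combined in parallel. The resulting resistance $R$ is at most the slenderness cost and at most $x$, and it can be as small as the square root of both. We determine the best factor $\alpha$ in a guarantee of $\alpha R$ expected expansions:

| Setting | Best factor | Where |
|---|---|---|
| At most $K$ solutions, deterministic search | $K$ | Theorem 2 |
| At most $K$ solutions, randomized search | $\ln K+\ln\ln K\pm O(1)$ | Corollary 4, Theorem 5 |
| Unknown number $K$ of solutions | $O(\varphi(K))$ iff $\sum_k\frac1{k\varphi(k)}<\infty$ | Corollary 4, Theorem 5 |
| Any number of solutions, at known depth $D$ | $1+\frac12+\dots+\frac1D$ | Theorems 6, 7 |

The main result is Theorem 3. It holds for general self-counting cost functions, so it also applies to rerooted search with fixed normalized weights.

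Several ingredients come from earlier work. The second-moment bound linking percolation on a tree to resistance is due to Lyons (1992). Levin (1984, Section 1.3) interprets a complexity measure for randomized search as the resistance of a circuit, and effective resistance appears in quantum backtracking (Jarret and Wan, 2017). For disjoint chains, logarithmic overheads were established by Luby et al. (1993) and Kirkpatrick (2009); see also McGregor et al. (2009). Scaman (2023) uses a summability condition like ours to mix restart schedules. Our second algorithm uses splitting and random termination (Kahn and Harris, 1951). Its branching is in the spirit of recursive contraction (Karger and Stein, 1996) and its randomly branching variant (Fox et al., 2019). Our contribution is the resistance guarantee on arbitrary policy trees, together with its optimal factors.

## 2 Notation and background

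Nodes are finite sequences over a finite set of actions. The root is $n_0$, the children of $n$ form the set $\mathcal C(n)$, and $d(n)$ is the number of actions in $n$. We write $n'\preceq n$ if $n'$ is $n$ or an ancestor of $n$, and $n\wedge n'$ for the longest common prefix. A *policy* satisfies $\pi(n_0)=1$ and $\pi(n)=\sum_{n'\in\mathcal C(n)}\pi(n')$. Nodes of probability zero are discarded. We write $\pi(n'|n)=\pi(n')/\pi(n)$ and $H_k=\sum_{i=1}^k1/i$.

The solutions form the *target set* $\mathcal N^g$. An algorithm expands the root first, and may expand another node only after its parent. An expansion reveals whether the node is a target, and the policy at that node. The *search time* $N$ is the number of distinct nodes expanded, up to and including the first target. In the lower bounds, the algorithm may know the whole policy in advance, but it observes the targets only through expansions.

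A *self-counting cost* (Orseau et al., 2024) is a function $c$ on nodes such that
$$|\{n:c(n)\le x\}|\le x\qquad\text{for all }x\ge0 .$$
We also require that $c(n_0)=1$, that $c$ is nondecreasing along paths, and that $c(n)$ can be evaluated once the parent of $n$ is expanded. Best-first search with such a cost has $N\le\min_{g\in\mathcal N^g}c(g)$.

The main example is the slenderness cost
$$\rho(n):=\sum_{n'\preceq n}\frac1{\pi(n')}\le\frac{d(n)+1}{\pi(n)} .$$
To see that it is self-counting, sample an infinite trajectory from $\pi$ and add up $1/\pi(n)$ over its nodes with $\rho(n)\le x$. This sum is at most $x$, and its expectation is $|\{n:\rho(n)\le x\}|$. Another example is the rerooted cost of Orseau et al. (2024, Eq. 12), reset to 1 at the root, when the weights are fixed functions of the nodes and sum to at most 1.

For a finite nonempty set $G$ of nodes, define
$$R_c(G):=\min_\mu\sum_{g,g'\in G}\mu(g)\mu(g')\,c(g\wedge g'),\tag{1}$$
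where $\mu$ ranges over probability distributions on $G$. We write $R:=R_\rho$. With the *flow* $\theta_\mu(n):=\mu(\{g:n\preceq g\})$, exchanging sums gives
$$R(G)=\min_\mu\sum_n\frac{\theta_\mu(n)^2}{\pi(n)} .\tag{2}$$
Place a resistor $1/\pi(n)$ above every node, including the root. By Thomson's principle, (2) is the effective resistance between the top of the tree and $G$, so it obeys the series and parallel laws (Lyons and Peres, 2016, Chapter 2).

Let $\pi_D^+$ be the probability that a sampled trajectory meets a target among its first $D$ nodes. The bound of LubyTS is $\min_D\big[D+\frac D{\pi_D^+}(\log_2\frac D{\pi_D^+}+6.1)\big]$.

**Lemma 1.**

(a) $\frac1{|G|}\min_{g\in G}c(g)\le R_c(G)\le\min_{g\in G}c(g)$.

(b) Suppose $\pi_D^+>0$, and let $G$ consist of the targets of depth less than $D$ that have no target as a strict ancestor. Then $R(G)\le D/\pi_D^+$.

*Proof.* (a) A point mass gives the upper bound. For the lower bound, keep the diagonal terms of (1) and use $\sum_g\mu(g)^2\ge1/|G|$.

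(b) Take $\mu(g)=\pi(g)/\pi_D^+$. Then $\theta_\mu(n)/\pi(n)\le1/\pi_D^+$ and $\sum_n\theta_\mu(n)\le D$. Substitute in (2). ∎

Some of our lower bounds use *brooms*. A broom is a complete binary tree with the uniform policy and $M$ leaves, where each leaf is position 1 of an infinite chain of conditional probabilities 1. Position $j$ has cost $\rho=M-1+Mj$. A common ancestor of two different chains has cost less than $M$. If $G$ has nodes at positions $j_1,\dots,j_k$ of distinct chains, taking $\mu_i\propto1/j_i$ gives
$$R(G)\le M+M\sum_i\mu_i^2j_i=M+\frac M{\sum_i1/j_i} .\tag{3}$$

## 3 Ohm tree search: policy-guided percolation

By Lemma 1(a), best-first search with $\rho$ has $N\le K\,R(\mathcal N^g)$ when there are $K$ targets. We start by observing that no deterministic order does better.

**Theorem 2.** For every deterministic algorithm and every $\alpha<K$, there is a broom with $K$ targets on which $N>\alpha R(\mathcal N^g)$.

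*Proof.* Run the algorithm on a broom without targets. Order the $M$ nodes at position $j$ by expansion time, with nodes that are never expanded coming last. Make the last $K$ of them the targets. Then $N\ge(M-K)j$, whereas $R\le M+Mj/K$ by (3). The ratio of these bounds tends to $K$ as $M,j\to\infty$. ∎

We therefore randomize. Ohm tree search (OhmTS) runs a sequence of independent depth-first *probes*. A probe may enter several children of a node, and it is tuned to reach $n$ with probability $1/c(n)$. Probe number $t$ ignores the nodes of cost above $tL$, where $L$ is drawn from a distribution $\nu$ on $[1,\infty)$.

**Algorithm 1: Ohm tree search.**
```
def OhmTS(c, ν)
  for t := 1, 2, ...
    L ~ ν
    if probe(n0, t*L): return true

def probe(n, cutoff)          # one visit; the first visit expands n
  if n is a target: return true
  for n' in C(n) with c(n') ≤ cutoff
    with probability c(n)/c(n')
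      if probe(n', cutoff): return true
  return false
```

Let $V$ be the total number of visits, including repeated ones.

**Theorem 3.** Let $c$ be a self-counting cost and $L\sim\nu$. For every finite nonempty $G\subseteq\mathcal N^g$ and every $\ell\ge1$ with $\Pr(L\ge\ell)>0$, set
$$m:=\left(\frac1{\Pr(L\ge\ell)}+\frac{|G|}\ell\right)R_c(G).$$
Then OhmTS satisfies
$$\mathbb E[N]\le m\,\big(1+\mathbb E\ln(1+L)\big),\qquad \mathbb E[V]\le m\,\big(1+\mathbb E\ln L+\ln m\big).$$

*Proof.* Write $r=R_c(G)$ and $q=\Pr(L\ge\ell)$. For each $t$, draw in advance the value $L_t$ and one coin for each edge of the tree. Let $U_t$ be the set of nodes all of whose coins from the root succeed, and let
$$P_t=\{n\in U_t:c(n)\le tL_t\}.$$
The sets $P_t$ are finite and independent. Since $c$ is monotone, probe $t$ visits exactly $P_t$ unless it stops at a target. The search therefore ends no later than probe $\tau:=\min\{t:P_t\cap G\ne\emptyset\}$.

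*Step 1: one probe.* The coin probabilities telescope, so
$$\Pr(n\in U_t)=\frac1{c(n)},\qquad\Pr(n,n'\in U_t)=\frac{c(n\wedge n')}{c(n)c(n')} .$$
Following Lyons (1992), let $\mu$ attain (1) and put $Z=\sum_{g\in G\cap U_t}\mu(g)c(g)$. Then $\mathbb EZ=1$ and $\mathbb EZ^2=r$. The Cauchy–Schwarz inequality gives $\Pr(U_t\cap G\neq\emptyset)\ge1/r$. Since $L_t$ is independent of the coins, a union bound over the targets above the cutoff yields
$$\Pr(P_t\cap G\ne\emptyset)\ge q\Big(\frac1r-\delta_t\Big),\qquad\delta_t:=\sum_{g\in G:\,c(g)>\ell t}\frac1{c(g)} .$$
A target $g$ contributes to $\delta_t$ for at most $c(g)/\ell$ values of $t$. Whatever the costs of the targets, we thus have
$$\sum_{t\ge1}\delta_t\le|G|/\ell .$$

*Step 2: the number of probes.* The event $\{\tau\ge t\}$ is independent of $P_t$. For integers $1\le s\le T$,
$$\Pr(\tau\ge s)\ge\sum_{t=s}^T\Pr(\tau\ge t)\Pr(P_t\cap G\ne\emptyset)\ge\frac qr\sum_{t=s}^T\Pr(\tau\ge t)-\frac{q|G|}\ell\Pr(\tau\ge s).$$
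Rearranging and letting $T\to\infty$ gives
$$\sum_{t\ge s}\Pr(\tau\ge t)\le m\Pr(\tau\ge s).\tag{4}$$
In particular, $\mathbb E\tau\le m$.

*Step 3: one node.* From now on take $L\sim\nu$ independent of $\tau$. The expected number of visits to a node of cost $x$ is at most
$$\sum_{t\ge1}\Pr(\tau\ge t)\frac{\Pr(tL\ge x)}x=\frac1x\,\mathbb E_L\sum_{t\ge x/L}\Pr(\tau\ge t)\le\frac mx\Pr(L\tau\ge x)=:F(x),$$
where we used (4) with $s=\lceil x/L\rceil$. The node is therefore expanded with probability at most $\min\{1,F(x)\}$.

*Step 4: all nodes.* Since $c$ is self-counting, the $j$th cheapest node has cost at least $j$. The function $F$ is nonincreasing, so
$$\mathbb E[N]\le\sum_{j\ge1}\min\{1,F(j)\}\le m+\int_m^\infty F(x)\,dx=m+m\,\mathbb E\ln\max\Big\{1,\frac{L\tau}m\Big\}.$$
The last expectation is at most $\mathbb E\ln(1+L\tau/m)$. By Jensen's inequality in $\tau$, this is at most $\mathbb E\ln(1+L)$. Similarly,
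$$\mathbb E[V]\le\sum_{j\ge1}F(j)=m\,\mathbb E H_{\lfloor L\tau\rfloor}\le m(1+\mathbb E\ln L+\ln m).\qquad∎$$

The algorithm needs no knowledge of the resistance, the depths or the probabilities of the targets. Two choices of $\nu$ are of particular interest.

**Corollary 4.**

(a) Let $K\ge3$ and $L=K\ln K$. Then
$$\mathbb E[N]\le(\ln K+\ln\ln K+4)\min_{G\subseteq\mathcal N^g,\ 1\le|G|\le K}R_c(G).$$

(b) Let $\varphi$ be positive and nondecreasing, with $\sigma:=\sum_{k\ge1}\frac1{k\varphi(k)}<\infty$. Let $L$ be integer-valued with $\Pr(L\ge k)=\varphi(1)/\varphi(k)$. Then, simultaneously for all finite nonempty $G\subseteq\mathcal N^g$,
$$\mathbb E[N]\le4\sigma\,\varphi(|G|)\,R_c(G).$$

*Proof.* (a) Take $\ell=L$, and write $y=\ln K\ge1$ and $\eta=\ln(1+1/L)\le1/3$. Since $1+\ln y\le y$, the factor in Theorem 3 is at most
$$(1+1/y)(1+y+\ln y+\eta)\le y+\ln y+3+2\eta .$$

(b) The distribution exists because $\sigma<\infty$ forces $\varphi\to\infty$. We have $1\le\varphi(1)\sigma$ and
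$$\mathbb E\ln(1+L)=\sum_{k\ge1}\Pr(L\ge k)\ln(1+1/k)\le\varphi(1)\sigma .$$
Taking $\ell=|G|$ gives $m\le2R_c(G)\varphi(|G|)/\varphi(1)$. Substitute in Theorem 3. ∎

For example, a factor $O(\log K\,(\log\log K)^2)$ is attainable without knowing $K$. Both parts of the corollary are tight, even with two actions.

**Theorem 5.** Consider any randomized algorithm.

(a) Let $K\ge3$. If $\mathbb E[N]\le\alpha R(\mathcal N^g)$ on every broom with between 1 and $K$ targets, then $\alpha\ge\ln K+\ln\ln K-5$.

(b) If $\mathbb E[N]\le\varphi(|\mathcal N^g|)R(\mathcal N^g)$ on every broom with a finite nonempty target set, then $\sum_{k\ge1}\frac1{k\varphi(k)}\le8$.

The proof is in Appendix A. Part (b) rules out the factor $O(\log K\log\log K)$ when $K$ is unknown.

## 4 Splitting tree search: policy-guided branching trajectories

If a small resistance requires exponentially many targets, then $\ln K$ is comparable to the depth. Information about the depths of the targets removes the dependence on $K$.

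We encode this information as a *consistent heuristic* $h$ with values in $\{0,1,\dots,\infty\}$. That is, $h$ vanishes on targets, and $h(n)\le1+h(n')$ for $n'\in\mathcal C(n)$. As with costs, $h(n')$ is available once $n$ is expanded. Define
$$\Lambda:=\sum_{n\ne n_0}\frac{\pi(n)}{1+h(n)} .$$

For instance, suppose that the depths of the targets lie in a known set $\mathcal D=\{D_1<\dots<D_r\}$ of positive integers. Let $h(n)$ be the distance from $d(n)$ to the first element of $\mathcal D$ that is at least $d(n)$, or $\infty$ if there is none. Each level has total probability 1. With $D_0=0$, for every policy,
$$\Lambda=\Lambda_{\mathcal D}:=\sum_{i=1}^rH_{D_i-D_{i-1}} .$$
A single depth $D$, as when assigning $D$ variables in turn, gives $\Lambda=H_D$.

Splitting tree search (SplitTS) samples a trajectory and duplicates it more often as $h$ decreases.

**Algorithm 2: Splitting tree search.**
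```
def SplitTS(h)
  loop
    if split(n0): return true

def split(n)
  if n is a target: return true
  k := 1
  if h(n) ≥ 1: with probability 1/h(n), k := 2
  repeat k times
    n' ~ π(.|n)
    with probability max(1, h(n)) / (1 + h(n'))
      if split(n'): return true
  return false
```

Consistency ensures that the last probability is at most 1.

**Theorem 6.** For every finite nonempty $G\subseteq\mathcal N^g$, SplitTS satisfies $\mathbb E[N]\le1+\Lambda R(G)$.

*Proof.* Assume $\Lambda<\infty$. By consistency, $h$ is finite on the ancestors of $G$.

One call at $n$ makes on average at most $\pi(n'|n)\frac{1+h(n)}{1+h(n')}$ calls at the child $n'$. These factors telescope. One call at the root thus makes on average at most $(1+h(n_0))\Lambda$ further calls, and all calls terminate almost surely.

Let $p(n)$ be the probability that `split(n)` succeeds. Put $\kappa(n)=1$ on $G$, and $\kappa(n)=0$ if no $g\in G$ has $n\preceq g$. At the other nodes, put
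$$\kappa(n)=\frac{y(n)}{1+y(n)},\qquad y(n)=\sum_{n'\in\mathcal C(n)}\pi(n'|n)\kappa(n') .$$
These are the series and parallel laws for the conductance $\pi(n)\kappa(n)$ from the top of the resistor of $n$ down to $G$. Hence $\kappa(n_0)=1/R(G)$.

We show that $p(n)\ge(1+h(n))\kappa(n)$ on $G$ and its ancestors, by induction from the deepest of these nodes. At a target, $p=1$, $h=0$ and $\kappa\le1$, so the claim holds. At any other node, write $h=h(n)$ and $y=y(n)$, and let $x$ be the success probability of one iteration of the `repeat` loop. The induction hypothesis gives $x\ge\max\{1,h\}\,y$.

If $h=0$, then $p(n)=x\ge y\ge\kappa(n)$. If $h\ge1$, then $p(n)=x+x(1-x)/h$, which is nondecreasing in $x\in[0,1]$. Since $hy\le x\le1$,
$$p(n)\ge y(1+h-hy)=\frac y{1+y}\big(1+h+y(1-hy)\big)\ge(1+h)\kappa(n).$$

The calls at the root are independent and identically distributed. Their expected number is $1/p(n_0)\le R(G)/(1+h(n_0))$. By Wald's identity, the expected number of calls at other nodes is at most $\Lambda R(G)$. The root adds one expansion. ∎

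The factor is exactly optimal for every set of depths.

**Theorem 7.** Fix $\mathcal D$ and constants $\alpha,\alpha_0\ge0$. Suppose that a randomized algorithm satisfies $\mathbb E[N]\le\alpha_0+\alpha R(\mathcal N^g)$ for every uniform policy and every nonempty target set with depths in $\mathcal D$. Then $\alpha\ge\Lambda_{\mathcal D}$.

The proof is in Appendix B.

## 5 Strengths and weaknesses of resistance guarantees

Theorems 5 and 7 concern worst cases. Resistance also bounds the search time from below on each individual problem, provided that the names of the actions carry no information.

**Theorem 8.** Let $\pi$ be uniform and let $G$ be any finite nonempty set of nodes. Obtain $\mathcal N^g$ from $G$ by permuting the actions at each node, independently and uniformly. Then every algorithm, even one designed for $G$, has $\mathbb E[N]\ge R(G)/2$.

*Proof.* Until it meets a target, an algorithm behaves as it would on a tree without targets. Let $\mathcal T_T$ be the set of the first $\lfloor T\rfloor$ nodes that it expands there. This set is closed under taking ancestors and is independent of $\mathcal N^g$. Moreover,
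$$N>T\iff\mathcal T_T\cap\mathcal N^g=\emptyset .\tag{5}$$

Fix a minimizer of (2) for $G$. Let $\mu$ be its image under the permutations, and let $\theta=\theta_\mu$. The preimage of a node is uniform on its level, and each level carries flow at most 1, so $\mathbb E\theta(n)\le\pi(n)$.

Moving $\mu$ towards the point mass at a target $g$ cannot decrease (1). Taking the derivative in this direction gives
$$R(G)\le\sum_{g'}\mu(g')\rho(g\wedge g')=\sum_{n\preceq g}\frac{\theta(n)}{\pi(n)} .$$
Hence $N\le T$ implies $\sum_{n\in\mathcal T_T}\theta(n)/\pi(n)\ge R(G)$. This sum has expectation at most $T$, so $\Pr(N\le T)\le T/R(G)$. Integrating $\Pr(N>T)$ over $[0,R(G)]$ proves the claim. ∎

Thus, for every arrangement of $K$ targets in a randomly relabelled uniform tree, OhmTS is within a factor $O(\log K)$ of the best algorithm for that arrangement. For targets at depth $D$, SplitTS is within $O(\log D)$.

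**A gain over both enumeration and sampling.** Give the root $K$ equally likely children, each of which starts a chain of $K$ nodes. The last node of each chain has $K$ equally likely children, exactly one of which is a target. The uniform distribution on the $K$ targets gives $R\le2K+1$ in (2). Corollary 4(a) and Theorem 6 each give $O(K\log K)$ expected expansions.

LevinTS, with either its original cost or the slenderness cost, expands all $K^2$ chain nodes before any target, regardless of tie-breaking.

Now consider sampling with any restart schedule fixed in advance. A trajectory that is long enough succeeds with probability $1/K$, independently of the chain it takes. With probability at least $1/2$, the first $\lfloor K/2\rfloor$ such trajectories all fail. On average they cover at least $\lfloor K/2\rfloor/2$ distinct chains. Sampling therefore also takes $\Omega(K^2)$ expansions, even if repeated nodes are free.

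**Limits.** Up to logarithms, this quadratic gain over sampling is the largest that a resistance bound can give. Let $\mu$ attain $R=R(G)$, and move the mass of each target to the first target on its path. This does not increase the sum in (2). Put $D=\lfloor4R\rfloor$, and let $b$ be the mass at depths at least $D$. By Cauchy–Schwarz, each of the first $D+1$ levels contributes at least $b^2$, so $b\le1/2$. The same inequality applied to the shallower targets gives $R\ge1/(4\pi_D^+)$. Hence $D/\pi_D^+\le16R^2$.

OhmTS can also be run without storing expanded nodes, in memory linear in the current depth. Its work is then measured by $V$, which is $O(R\log(KR))$ in expectation in the setting of Corollary 4(a). Neither new algorithm performs the state cuts of LevinTS.

## 6 Mixing searches and keeping the earlier guarantees

With a single target, the bound of OhmTS is a constant factor above the slenderness bound. With very many targets, it can exceed the bound of LubyTS. Standard time sharing keeps the advantages of all three.

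**Corollary 9.** Let $\varphi$ and $\sigma$ be as in Corollary 4(b), and let $0<\varepsilon\le1$. There is an algorithm, using only the policy, such that $N\le(1+\varepsilon)\min_{g\in\mathcal N^g}\rho(g)$ almost surely and, for all finite nonempty $G\subseteq\mathcal N^g$,
$$\mathbb E[N]\le\frac5\varepsilon\min\Big\{4\sigma\varphi(|G|)R(G),\ \mathbb E[N(\mathrm{LubyTS})]\Big\}.$$

*Proof.* Run three separate searches in cycles. Each cycle gives $\lceil2/\varepsilon\rceil$ expansions to best-first search with $\rho$, then one to OhmTS and one to LubyTS. When the first search makes its $T$th expansion, the other two have made at most $\varepsilon T$ in total. This gives the first bound. A cycle has at most $5/\varepsilon$ expansions, which gives the second. ∎

Any restart strategy, including that of Scaman (2023), can replace LubyTS here.

## 7 Conclusions and future works

We extended the guarantee of Levin tree search from the cheapest solution to the effective resistance of a set of solutions. The overhead is now known within an additive constant when the number of solutions is bounded, and exactly when their possible depths are given. When their number is unknown, a convergence criterion describes the attainable overheads.

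The results are theoretical, and we have not evaluated the algorithms with learned policies. It remains open how to combine them with state cuts, or with rerooting weights that depend on the history of the search.

## Appendix A: Lower bounds in the number of targets

We use the sets $\mathcal T_T$ of (5) on a broom with $M$ chains. Let $p_i$ be the fraction of chains whose position $i$ belongs to $\mathcal T_T$. Then
$$p_1\ge p_2\ge\cdots,\qquad\sum_ip_i\le T/M .\tag{6}$$

*Proof of Theorem 5(a).* Let $r=\lfloor K/2\rfloor$, $H=H_r$ and $B=\lceil H\rceil$. If $H\le2$, then $K\le7$ and the claimed bound is negative. So assume $H>2$.

For a large integer $J$, draw two independent groups of targets.

- *Near group.* Draw $k\in\{1,\dots,r\}$ with probability $1/(kH)$, then draw $j$ uniformly from $\{(k-1)J+1,\dots,kJ\}$. Put a target at position $j$ on each of $k$ chains.
- *Far group.* Draw $j'$ uniformly from $\{rJ+1,\dots,r(B+1)J\}$. Put a target at position $j'$ on each of $r$ chains.

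All $k+r\le K$ chains are drawn independently and uniformly. The near group will account for the term $\ln K$, and the far group for $\ln\ln K$.

*The resistance.* Put $z=j'/(rJ)$. If the chains are distinct, then (3) and $k/j\ge1/J$ give
$$R(\mathcal N^g)\le M+MJ\Big(1-\frac1{1+z}\Big).$$
Two chains coincide with probability at most $K^2/M$, and in that case $R(\mathcal N^g)\le M+MrJ$ by Lemma 1(a). As $J\to\infty$, the law of $z$ tends to the uniform law on $[1,B+1]$. Therefore
$$\limsup_{M,J\to\infty}\frac{\mathbb E R(\mathcal N^g)}{MJ}\le1-\beta,\qquad\beta:=\frac1B\ln\Big(1+\frac B2\Big).\tag{7}$$

*The search time.* Fix $T$, and put $s=T/(MJH)$ and $A=kp_j+rp_{j'}$. By (6),
$$\mathbb E[A\mid\mathcal T_T]=\sum_{i=1}^{rJ}\frac{p_i}{HJ}+\sum_{i=rJ+1}^{r(B+1)J}\frac{p_i}{BJ}\le s .$$
Given $\mathcal T_T,k,j,j'$, the probability that $N>T$ is $w^k$, where
$$w=(1-p_j)(1-p_{j'})^{r/k}.$$
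Since $r/k\ge1$, Bernoulli's inequality gives $w\ge1-A/k$.

Define $f_1(s)=e^{-s}$, and $f_k(s)=ke^{-s}-(k-1)e^{-sk/(k-1)}$ for $k\ge2$. We claim that
$$w^k\ge f_k(s)-e^{-s}A .$$
For $k=1$, this follows from $w\ge e^{-s}w\ge e^{-s}(1-A)$. For $k\ge2$, the inequality of arithmetic and geometric means gives
$$w^k+(k-1)e^{-sk/(k-1)}\ge ke^{-s}w\ge e^{-s}(k-A).$$

Taking expectations yields $\Pr(N>T)\ge\mathbb Ef_k(s)-se^{-s}$. We have $\int_0^\infty f_k=2-1/k$ and $\int_0^\infty se^{-s}ds=1$. Integrating over $T$ therefore gives
$$\mathbb E[N]\ge MJH\big(1-\mathbb E[1/k]\big)=MJ\Big(H-\sum_{k=1}^r\frac1{k^2}\Big)\ge MJ(H-2).\tag{8}$$

*The ratio.* The hypothesis implies $\mathbb E[N]\le\alpha\,\mathbb ER(\mathcal N^g)$. By (7) and (8),
$$\alpha\ge\frac{H-2}{1-\beta}\ge H-2+\frac{H-2}B\ln\Big(1+\frac B2\Big)\ge H+\ln\Big(1+\frac B2\Big)-\frac72 .$$
The last step uses $H-2\ge B-3$ and $\ln(1+B/2)\le B/2$. Finally, $H\ge\ln(r+1)\ge\ln K-\ln2$, which also gives $1+B/2\ge\frac12\ln K$. The result follows because $\frac72+2\ln2<5$. ∎

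*Proof of Theorem 5(b).* Fix $r$, a broom with $M\ge r$ chains, and $J>0$. Put $\Phi=\max_{k\le r}\varphi(k)$ and $T=2M(J+2\Phi)$. Let $\bar p_i=\mathbb Ep_i$ at this value of $T$.

For each $k\le r$, consider targets at position $j_k=\lceil kJ/\varphi(k)\rceil$ on a uniformly random set of $k$ distinct chains. By (3), their resistance is at most $M(2+J/\varphi(k))$, so $\mathbb E[N]\le T/2$. Markov's inequality and a union bound give
$$\tfrac12\le\Pr(N\le T)\le k\,\bar p_{j_k}.$$
The sequence $\bar p_i$ does not depend on $k$ and is nonincreasing. Hence at least $j_k$ of its terms are at least $1/(2k)$. By (6),
$$2(J+2\Phi)\ge\sum_i\bar p_i=\int_0^1|\{i:\bar p_i\ge u\}|\,du\ge\sum_{k=1}^rj_k\Big(\frac1{2k}-\frac1{2(k+1)}\Big)\ge\frac J4\sum_{k=1}^r\frac1{k\varphi(k)} .$$
Divide by $J$, let $J\to\infty$, and then let $r\to\infty$. ∎

## Appendix B: Lower bound for known depths

*Proof of Theorem 7.* Let $D=\max\mathcal D$ and $\Lambda=\Lambda_{\mathcal D}$. For $1\le i\le D$, define $s_i$ so that $i+s_i-1$ is the first element of $\mathcal D$ that is at least $i$. Then $1\le s_i\le D$ and $\sum_i1/s_i=\Lambda$.

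Take the uniform policy on $a^2$ actions, for a large integer $a$. Draw a level $i$ with probability $1/(s_i\Lambda)$. Each node of depth $i-1$ independently marks a uniformly random set of $as_i$ of its children. The targets are the nodes of depth $i+s_i-1$ that are marked or descend from a marked node.

Use the uniform distribution on the targets in (2). Each of the levels $0,\dots,i-1$ contributes 1, and each of the next $s_i$ levels contributes $a/s_i$. Hence $R(\mathcal N^g)\le D+a$.

Fix $x>0$, let $T=xa$, and suppose $a>x+D$. Condition on $\mathcal T_T$ and on $i$. Let $T_i$ be the number of nodes of $\mathcal T_T$ at depth $i$, and reveal their marks one at a time. Given that none so far is marked, the next is marked with probability at most
$$\frac{as_i}{a^2-T}=\frac{s_i}{a-x}.$$
If none is marked, then $N>T$. Using $1-u\ge e^{-u/(1-u)}$ for $0\le u<1$, and then Jensen's inequality,
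$$\Pr(N>xa\mid\mathcal T_T)\ge\sum_{i=1}^D\frac1{s_i\Lambda}\exp\Big(-\frac{s_iT_i}{a-x-D}\Big)\ge\exp\Big(-\frac{xa}{\Lambda(a-x-D)}\Big).$$
The right side tends to $e^{-x/\Lambda}$ as $a\to\infty$. By Fatou's lemma,
$$\liminf_{a\to\infty}\frac{\mathbb E[N]}a\ge\int_0^\infty e^{-x/\Lambda}dx=\Lambda .$$
The hypothesis gives $\mathbb E[N]\le\alpha_0+\alpha(D+a)$, so $\alpha\ge\Lambda$. ∎
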